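# A computational dichotomy for model averaging of global Fréchet regressions

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62R20; secondary 62J02, 68Q17

*Keywords:* Asymptotic optimality, Computational complexity, Cross-validation, Global Fréchet regression, Model averaging

## Abstract

Kurisu and Otsu (2025) combine a fixed number of global Fréchet regressions by a weighted Fréchet mean and show that cross-validation finds asymptotically optimal weights. This paper determines the response spaces in which such optimality can be attained efficiently when the number of non-nested models grows like a power of the sample size. Optimality is required uniformly over designs with categorical predictors and finitely many response values. Efficiency means polynomial time, with an exponent that depends neither on the accuracy nor on the design. Under the randomized exponential time hypothesis, a compact metric space admits efficient weight selection if and only if it is isometric to a convex subset of a Hilbert space. For compact spaces of finite Hausdorff dimension, the same dichotomy holds for arbitrary prediction methods if noisy sparse parity is hard, and the lower bound is unconditional for statistical query algorithms. When Fréchet means are unique, cross-validation remains optimal for subexponentially many models, so the obstruction is purely computational.

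## 1. Introduction

The global Fréchet regression of Petersen and Müller [16] extends least squares to responses in a metric space. Kurisu and Otsu [13] introduced model averaging for it. They merge the candidate predictions by a weighted Fréchet mean and choose the weights by leave-one-out cross-validation. Under regularity conditions, they prove that the resulting final prediction error is asymptotically that of the best weights. Their number of models is fixed, and they leave open both a growing number of models and the choice of predictor subsets under computational constraints.

For real responses, weight selection is a convex quadratic program (Hansen and Racine [7]), and one can compete efficiently with the best average of a very large family (Juditsky and Nemirovski [11]). The program is also quadratic for univariate distributions under the Wasserstein metric (Yan et al. [20]), and in both simulation designs of [13]. All of these spaces are convex subsets of Hilbert spaces. We call a metric space *flat* if it is isometric to such a set. The purpose of Fréchet methods is to go beyond flat spaces, so it is natural to ask in which other spaces many models can be averaged optimally at a reasonable cost.

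We show that, under standard complexity assumptions and in the worst case over data distributions, there is no other compact space. Suppose that $n$ observations are used to average about $n^\gamma$ non-nested models, for any $\gamma>0$. Our first theorem shows that weight selection is as hard as finding cliques in every compact space that is not flat. It assumes no geodesics, curvature bounds or uniqueness of means. Our second theorem shows that, in finite dimension and if noisy sparse parity is hard, no other efficient method can match the best model average either. Both theorems apply to arbitrarily small spherical caps, where each Fréchet mean is a well-behaved convex problem and cross-validation is statistically optimal.

Earlier work on computation concerns a single Fréchet mean or regression fit; see Altschuler and Boix-Adserà [1], Mixon et al. [14] and Zhou and Uribe [21]. In our setting the fits are easy, and the difficulty lies in combining them. Paris [15] competes with the best single predictor in nonpositive curvature, which is a weaker benchmark than the best average. The closest lower bounds we know concern one specific nonlinearity, the rectified linear unit. Goel et al. [5] reduce from noisy parity, an idea that we borrow, and Goel et al. [6] reduce from graph problems. Our main task is to show that every non-flat space produces a nonlinearity strong enough for such a reduction. A related geometric result is due to Heskes [9], who characterizes the losses with an exact bias–variance decomposition.

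Section 2 describes the estimator and the computational problem. Section 3 states the results, Section 4 illustrates the mechanism on the sphere, and Section 5 contains the proofs.

## 2. Model averaging estimator

Let $(\mathbb Y,d)$ be a compact metric space with diameter $D>0$. The response $Y$ takes values in a finite set $A\subset\mathbb Y$. There are $M$ categorical predictors $Z=(Z_1,\dots,Z_M)$, whose levels we also label by $A$. The data $\mathcal D_n=\{Z_i,Y_i\}_{i=1}^n$ are independent copies of $(Z,Y)$.

The $m$th model is the global Fréchet regression on the vector $X^{(m)}$ of $|A|-1$ dummy variables for $Z_m$. At $x^{(m)}$, it minimizes
$$
\frac1n\sum_{i=1}^n\{1+(x^{(m)}-\bar X^{(m)})^\top(\hat\Sigma^{(m)})^{-1}(X_i^{(m)}-\bar X^{(m)})\}\,d^2(Y_i,\cdot),
$$
where $\bar X^{(m)}$ and $\hat\Sigma^{(m)}$ are the sample mean and covariance. As in a one-way layout, the fit $\hat L_m(a)$ at level $a$ is a Fréchet mean of the responses with $Z_{i,m}=a$. It may be defined arbitrarily if a level is missing from the sample.

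For $\boldsymbol w$ in the simplex $\mathbb W=\{\boldsymbol w\in[0,1]^M:\sum_mw_m=1\}$, the model average of [13] is
$$
\hat m_\oplus(\boldsymbol w,z)\in\arg\min_{a\in\mathbb Y}\sum_{m=1}^Mw_m\,d^2(\hat L_m(z_m),a).
$$
Ties are broken by any fixed rule. The final prediction error of a fitted predictor $\hat g$ is $\mathrm{FPE}_n(\hat g)=\mathbb E[d^2(Y,\hat g(Z))]$, where the expectation is over a new observation only. We write $\mathrm{FPE}_n(\boldsymbol w)$ when $\hat g=\hat m_\oplus(\boldsymbol w,\cdot)$. The cross-validation weights minimize
$$
\mathrm{CV}_n(\boldsymbol w)=\frac1n\sum_{i=1}^nd^2(Y_i,\hat m_{\oplus,-i}(\boldsymbol w,Z_i)),
$$
where $\hat m_{\oplus,-i}$ is fitted without observation $i$.

For $\kappa>0$, let $\mathcal P_M(A,\kappa)$ be the set of laws of $(Z,Y)$ such that
$$
\mathbb P(Z_m=a)\ge\kappa\ \text{ for all }m,a,\qquad \mathbb E[d^2(Y,g(Z))]\ge\kappa\ \text{ for all }g:A^M\to\mathbb Y .
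$$
The second condition keeps the prediction error away from zero, like condition A4 of [13].

A *weight rule* is a randomized algorithm that maps $\mathcal D_n$ to some $\hat{\boldsymbol w}\in\mathbb W$. Its predictor is $\hat g=\hat m_\oplus(\hat{\boldsymbol w},\cdot)$. A *prediction rule* is any randomized algorithm that maps $(\mathcal D_n,z)$ to a point $\hat g(z)$ in a finite subset of $\mathbb Y$ chosen in advance. This subset may be an arbitrarily fine net. For a sequence $M=M_n$, a rule is *$\varepsilon$-optimal* for $(A,\kappa)$ if
$$
\sup_{P\in\mathcal P_{M_n}(A,\kappa)}\mathbb P\Big(\mathrm{FPE}_n(\hat g)>(1+\varepsilon)\inf_{\boldsymbol w\in\mathbb W}\mathrm{FPE}_n(\boldsymbol w)\Big)\to0 .
$$

**Definition 1.** Weight selection (respectively, prediction) is *tractable* along $M_n$ if there is a constant $c$ such that, for every finite $A\subset\mathbb Y$ and all $\kappa,\varepsilon>0$, some $\varepsilon$-optimal weight rule (respectively, prediction rule) runs in time $O((nM_n)^c)$.

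**Remark 1.** The rule and the implied constant may depend arbitrarily on $(A,\kappa,\varepsilon)$, but the exponent may not. In particular, any finite amount of information about the geometry of $\mathbb Y$ is free. The design is kept simple because a lower bound for it also applies to every larger class of designs.

## 3. Optimality in polynomial time

Our lower bounds use the following standard hypotheses, one at a time. Algorithms are randomized and must succeed with probability at least $2/3$.

**Assumption 1.**

- **C1.** For every $c$ there is $k\ge3$ such that no algorithm decides in time $O(N^c)$ whether a $k$-partite graph on $N$ vertices contains a $k$-clique.
- **C2.** For every $c$ there is $k\ge2$ such that no algorithm solves the following problem in time $O(N^c)$. Given independent copies of $(x,\xi)$, with $x$ uniform on $\{0,1\}^N$ and $\xi\in\{-1,1\}$, distinguish $\mathbb E[\xi|x]=0$ from $\mathbb E[\xi|x]=\chi_T(x)/2$. Here $\chi_T(x)=(-1)^{\sum_{j\in T}x_j}$, and $T$ is an unknown set of size $k$.

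C1 follows from the randomized exponential time hypothesis, by the reduction in Chen et al. [4]. C2 is the noisy sparse parity hypothesis. Known algorithms for that problem have an exponent proportional to $k$ (see Valiant [19]).

**Theorem 1.** *Let $\mathbb Y$ be any compact metric space, and let $M_n=\lceil n^\gamma\rceil$ for a rational $\gamma>0$. Under C1, weight selection is tractable if and only if $\mathbb Y$ is flat.*

One could hope to avoid this obstruction by abandoning weights in favor of, say, boosting or a neural network. The next theorem excludes this in finite dimension. In its second part, a *statistical query* of tolerance $\tau$ (Kearns [12]) names a function $\phi:A^M\times A\to[-1,1]$ and receives an arbitrary number within $\tau$ of $\mathbb E_P[\phi]$.

**Theorem 2.** *Let $\mathbb Y$ be a compact metric space of finite Hausdorff dimension.*

*(i) Let $M_n$ be as in Theorem 1. Under C2, prediction is tractable if and only if $\mathbb Y$ is flat.*

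*(ii) Suppose that $\mathbb Y$ is not flat. For every $k\ge2$ there are $A$, $\kappa$ and $\varepsilon$ such that the following holds for all large $M$, with no complexity assumption. No algorithm that accesses $P$ only through $M^{k/3}$ statistical queries of tolerance $M^{-k/4}$ returns, for every $P\in\mathcal P_M(A,\kappa)$, a predictor whose error is at most $1+\varepsilon$ times that of the best average of the population regressions.*

The last theorem supplies the "if" parts and shows that the lower bounds are not caused by a lack of data.

**Theorem 3.** *Let $\mathbb Y$ be compact, and suppose that every Borel probability measure on it has a unique Fréchet mean.*

*(i) If $\ln M_n=o(n)$, the cross-validation weights are $\varepsilon$-optimal for all $(A,\kappa)$ and all $\varepsilon>0$.*

*(ii) If $\ln M_n=o(\ln n)$, weight selection and prediction are tractable.*

*(iii) If $\mathbb Y$ is flat, in which case means are automatically unique, then weight selection and prediction are tractable whenever $\ln M_n=o(n)$.*

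Thus, under C1, a non-flat compact space with unique means has a wide gap between what is statistically and computationally possible. The data suffice to average $e^{o(n)}$ models. Polynomial time suffices for $n^{o(1)}$ models, but not for any power of $n$.

**Remark 2.** The lower bounds are worst-case statements about non-nested candidates. They do not exclude efficient rules for nested models or for restricted classes of distributions. We do not know whether finite dimension is needed in Theorem 2.

The following examples apply the results to familiar spaces.

**Example 1 (Symmetric positive-definite matrices).** Under the Frobenius, Cholesky or log-Euclidean distance, compact sets that are convex in the corresponding coordinates are flat. Under the affine-invariant distance, a closed ball of matrices of order at least two is not flat. It is finite-dimensional and has unique means (Sturm [18]), so Theorems 1, 2 and 3(i)–(ii) all apply.

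**Example 2 (Probability distributions).** The Wasserstein space over a compact interval is flat, through quantile functions. The Wasserstein space over $[0,1]^p$ with $p\ge2$ is not flat, since its geodesics need not be unique. Under C1, weight selection for $n^\gamma$ models is therefore tractable for univariate distributions and intractable for multivariate ones.

**Example 3 (Spherical data).** A closed cap in $\mathbb S^2$ of any positive radius is not flat. If its radius is below $\pi/4$, squared distances are strictly convex on it and means are unique. The gap therefore appears however small the cap is.

## 4. Illustration

The following calculation explains why even slight curvature matters. It is not used in the proofs.

Take two great circles that meet orthogonally at $o\in\mathbb S^2$. Let $q,q'$ on the first circle and $p,p'$ on the second be the points at distance $\rho<\pi/4$ from $o$. Give $q$ and $q'$ the weights $1/4+s$ and $1/4-s$. Give each of $p,p'$ the weight $t/4$, and give $o$ the weight $(1-t)/2$. By symmetry, the Fréchet mean lies on the first circle. A Taylor expansion shows that its displacement from $o$ toward $q$ is
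$$
\frac{2s\rho}{1-bt}+O(s^3),\qquad b=\frac{1-\rho\cot\rho}{2}>0 .
$$
In the plane, $b$ would be zero and $t$ would have no effect.

Now let $t$ be the average of $k$ binary predictors, which can be arranged by averaging models that each use only one of them. Since $1/(1-bt)$ has nonzero differences of every order, the model average correlates with the parity of all $k$ predictors. If $Y\in\{q,q'\}$ is a noisy version of this parity, the average gains order $s$ over the constant prediction $o$ and pays only order $s^2$. A competing method must therefore detect the parity.

## 5. Technical details

### 5.1. Preliminaries

For a finitely supported nonnegative measure $\nu$ on $\mathbb Y$, put
$$
F_\nu(a)=\sum_y\nu(y)d^2(a,y),\qquad V(\nu)=\min_{a\in\mathbb Y}F_\nu(a),\qquad \mathcal M_\zeta(\nu)=\{a:F_\nu(a)\le V(\nu)+\zeta\}.
$$
The elements of $\mathcal M(\nu)=\mathcal M_0(\nu)$ are the *means* of $\nu$. We write $\|\cdot\|$ for the $\ell^1$ norm of a measure. The following facts are immediate from the definitions.

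- **(F1)** $\mathcal M_\zeta(\nu')\subset\mathcal M_{\zeta+2D^2\|\nu-\nu'\|}(\nu)$. If $\|\nu_j-\nu\|\to0$, $\zeta_j\to0$ and $a_j\in\mathcal M_{\zeta_j}(\nu_j)$, then every limit point of $(a_j)$ is in $\mathcal M(\nu)$.
- **(F2)** $V$ is concave, Lipschitz and positively homogeneous. Each $a\in\mathcal M(\nu)$ gives a supergradient $d^2(a,\cdot)$ at $\nu$. If two measures have a common mean, then $V$ is affine on the segment between them.
- **(F3)** If $s>0$, $a\in\mathcal M_\zeta(\nu+s\delta_q)$ and $b\in\mathcal M(\nu)$, then $d^2(a,q)\le d^2(b,q)+\zeta/s$.

**Lemma 1.** *If $V(\nu)=\frac12\sum_{y,y'}\nu(y)\nu(y')d^2(y,y')$ for all finitely supported probability measures $\nu$, then $\mathbb Y$ is flat.*

**Proof.** Concavity of $V$ gives $\sum\sigma(y)\sigma(y')d^2(y,y')\le0$ for every finitely supported signed measure $\sigma$ of total mass zero. By Schoenberg's theorem [17], a metric space with this property embeds isometrically in a Hilbert space. There, $F_\nu(a)=|a-\bar\nu|^2+\frac12\sum\nu(y)\nu(y')d^2(y,y')$, where $\bar\nu$ is the linear mean. The hypothesis forces $\bar\nu\in\mathbb Y$, so $\mathbb Y$ is convex. □

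The next lemma lets us prescribe the fitted regressions. Let $U$ be the law under which $Y$ is uniform on $A$ and $Z_1=\dots=Z_M=Y$. Write $\nu_{\boldsymbol w,z}=\sum_mw_m\delta_{z_m}$.

**Lemma 2.** *There is a constant $C$, depending only on $|A|$ and $D$, with the following property. Fix $0<\pi\le1/2$. Let $P=(1-\pi)U+\pi H$ for any law $H$ on $A^M\times A$, and put $R(\boldsymbol w)=\mathbb E_H[d^2(Y,\hat m_\oplus(\boldsymbol w,Z))]$. With probability tending to one, uniformly in $M$ and $H$,*
$$
\hat m_\oplus(\boldsymbol w,z)\in\mathcal M_{C\pi}(\nu_{\boldsymbol w,z}),\qquad 0\le\mathrm{FPE}_n(\boldsymbol w)-\pi R(\boldsymbol w)\le C\pi^2\qquad\text{for all }\boldsymbol w,z.\tag{1}
$$
*The same relations hold for averages of the population regressions.*

**Proof.** With probability tending to one, at most $2\pi n$ observations come from $H$, and for each $a$ at least $n/(4|A|)$ come from $U$ with $Y=a$. Then $b=\hat L_m(a)$ is a mean of $\delta_a+\sigma$ for some $\sigma\ge0$ with $\|\sigma\|\le8|A|\pi$. This is also true in the population. Hence
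$$
d^2(a,b)\le F_\sigma(a)-F_\sigma(b)\le2D\|\sigma\|\,d(a,b),
$$
so $d(a,b)\le\rho:=16|A|D\pi$.

The criterion defining $\hat m_\oplus(\boldsymbol w,z)$ is therefore within $2D\rho$ of $F_{\nu_{\boldsymbol w,z}}$, which gives the first relation. If $z=(a,\dots,a)$, the minimum of this criterion is at most $\rho^2$. The minimizer is then within $\rho$ of some fit, and so within $2\rho$ of $a$. Thus $U$ contributes at most $4\rho^2$ to the prediction error. □

Every such $P$ satisfies $\mathbb P(Z_m=a)\ge1/(2|A|)$.

### 5.2. Weight selection

Let $\varphi_q(\nu)=\min\{d^2(a,q):a\in\mathcal M(\nu)\}$. This function is lower semicontinuous by (F1). We first show that it cannot always be convex unless the space is flat.

**Lemma 3.** *If $\mathbb Y$ is not flat, there are a finite set $A$ and points $q,y_1,y_1',\dots,y_J,y_J'\in A$ with the following property. For arbitrarily small $\lambda>0$ there is a measure $\beta\ge0$ on $A$, of mass $1-J\lambda$, such that*
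$$
\mu_t=\beta+\lambda\sum_{j=1}^J\{(1-t)\delta_{y_j}+t\delta_{y_j'}\}
$$
*and $\varphi(t)=\varphi_q(\mu_t)$ satisfy $\varphi(t)>(1-t)\varphi(0)+t\varphi(1)$ for all $0<t<1$.*

**Proof.** There are a finitely supported probability measure $\nu$, a mean $b$ of $\nu$, and $q\in\operatorname{supp}\nu$ such that
$$
F_\nu(q)\ne V(\nu)+d^2(b,q).\tag{2}
$$
Otherwise, integrating the equality over $q\sim\nu$ would give the hypothesis of Lemma 1.

For $s\ge0$, put
$$
W_t(s)=V((1-t)\delta_b+t\nu+s\delta_q),\qquad \Gamma=W_{1/2}-\tfrac12(W_0+W_1).
$$
By (F2), $\Gamma$ is Lipschitz and nonnegative, and $\Gamma(0)=0$. Wherever $W_t$ is differentiable, every mean $a$ of the corresponding measure satisfies $d^2(a,q)=W_t'(s)$.

Suppose that $\Gamma\equiv0$. For each $s$, a mean of the measure with $t=1/2$ is then also a mean of those with $t=0$ and $t=1$. Hence $W_0'=W_1'$ almost everywhere, and $W_1-W_0$ is constant. Its value at $s=0$ is $V(\nu)$. As $s\to\infty$ the means tend to $q$, so its limit is $F_\nu(q)-d^2(b,q)$. This contradicts (2).

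It follows that $\Gamma'(s)>0$ at some $s>0$ where all three functions are differentiable. After normalization, we have two probability measures on $A=\operatorname{supp}\nu\cup\{b\}$ such that $\varphi_q$ at their midpoint exceeds the average of its values at the ends. At each of these three measures all means are equidistant from $q$, so $\varphi_q$ is continuous there by (F1). We may therefore perturb the ends to have rational masses. Their difference is then a positive multiple of some $\sum_{j\le J}(\delta_{y_j'}-\delta_{y_j})$, where the sets $\{y_j\}$ and $\{y_j'\}$ are disjoint.

Convexity is a local property, so there are arbitrarily short subsegments on which $\varphi_q$ somewhere exceeds its chord. The set where it does so is open. Take a component of that set. At its endpoints $\varphi_q$ is at most the old chord, so inside the component $\varphi_q$ strictly exceeds the chord through these endpoints. Parametrize the closure of the component by $t\in[0,1]$. Disjointness of $\{y_j\}$ and $\{y_j'\}$ gives $\beta\ge0$. □

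**Proof of Theorem 1.** The "if" part is Theorem 3(iii). Suppose that $\mathbb Y$ is not flat and that weight selection is tractable. For each $k\ge3$, we find $k$-cliques in polynomial time with an exponent independent of $k$.

*Step 1: constants.* Take the objects of Lemma 3 and distinct $p_0,p_1\in A$. The function $v(t)=V((1-t)\delta_{p_0}+t\delta_{p_1})$ vanishes at $0$ and $1$ and is positive in between. Hence there is $\tau\in(0,1)$ such that $v$ is affine on no neighborhood of $\tau$.

Let $K=\binom k2$, and choose $\lambda$ in Lemma 3 so that
$$
KJ\lambda\le\min\{\tau/2,\ (1-\tau)/2,\ 1/(2|A|)\}.
$$
Then $\beta$ has an atom $y_*$ of mass at least $KJ\lambda$, and $\beta'=\beta-(K-1)J\lambda\,\delta_{y_*}$ is nonnegative.

We shall choose small rational numbers $\eta,\alpha,\pi$ in this order, independently of the graph, with $\alpha\le\eta$ and $(C+D^2)\pi\le\alpha\eta$. In Steps 1–6, constants in $O(\cdot)$ depend neither on these three numbers nor on the graph. Put
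$$
\lambda'=(1-\eta)\lambda,\qquad L=\lceil\eta^{-2}\rceil,\qquad \omega=(1-KJ\lambda')/L .
$$
By rounding, choose $o_1,\dots,o_L\in A$ with
$$
\Big\|\omega\sum_{r=1}^L\delta_{o_r}-(1-\eta)\beta'-\eta\delta_q\Big\|\le|A|\eta^2.\tag{3}
$$

*Step 2: the regression problem.* Consider a $k$-partite graph on $N$ vertices. For each of the $K$ pairs $e$ of parts, let $E_e$ be the set of edges between them, which we may assume is nonempty. Write $u(i)$ for the endpoint of an edge $u$ in part $i$.

There are $L$ *reference* predictors, indexed by $r$. There is also one predictor $(e,j,u)$ for each $e$, $j\le J$ and $u\in E_e$. For a set $I$ of predictors, write $\boldsymbol w(I)=\sum_{m\in I}w_m$.

Let $B$ be a random set containing each vertex and each edge independently with probability $1/2$. A *probe* is one of the following sets $I$ of predictors, together with a target $\theta$:

- (a) $I=\emptyset$, with $\theta=0$;
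- (b) $I=\{(e,j,u):u\in E_e\}$, for each $e,j$;
- (c) $I=\{(e,1,u):u\in B\}\cup\{(e,j,u):u\notin B\}$, for each $e,j$;
- (d) $I=\{(e,1,u):u(i)\in B\}\cup\{(e',1,u):u(i)\notin B\}$, for each $e\ne e'$ sharing a part $i$.

In (b)–(d), the target is $\theta=\lambda'$. We define two kinds of *tests*, each of which is a law for $(Z,Y)$.

- A *calibration test* is indexed by a probe and a set $G$ of reference predictors. Set $Z_m=p_1$ for $m\in I\cup G$ and $Z_m=p_0$ otherwise. Independently of $B$, set $Y=p_1$ with probability $t=\theta+|G|\omega$ and $Y=p_0$ otherwise.
- A *curvature test* is indexed by a pair $e$. Set $Y=q$ and $Z_r=o_r$. Set $Z_{(e',j,u)}=y_*$ for $e'\ne e$. Set $Z_{(e,j,u)}=y_j'$ if $u\in B$, and $Z_{(e,j,u)}=y_j$ otherwise.

The number of tests and the values of $t$ do not depend on the graph. Under $H$, draw a fresh $B$ and use a uniformly chosen calibration test with probability $1-\alpha$, and a uniformly chosen curvature test otherwise.

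Let $\bar v>0$ be the average of $v(t)$ over the calibration tests. Given $B$ and such a test, every prediction has expected loss at least $v(t)$. For sampling, replace each $t$ by a rational so close that every expected loss changes by at most $\min\{\alpha\eta,\bar v/4\}$. This error is absorbed in the terms $O(\alpha\eta)$ below. The law $P$ of Lemma 2 then belongs to $\mathcal P_M(A,\kappa)$ with $\kappa=\min\{1/(2|A|),\pi\bar v/4\}$.

Take the smallest $n$ with $M_n\ge L+KJN^2$. Duplicate one predictor until there are $M_n$ of them, draw $\mathcal D_n$ from $P$, and run an $\varepsilon$-optimal weight rule with $\varepsilon=\pi^2$. Merge the weights of the duplicates, which does not change $\nu_{\boldsymbol w,Z}$, and call the output $\boldsymbol w$.

*Step 3: a clique gives a good average.* Suppose that the graph has a clique with edges $u_e$. Let $\boldsymbol w^*$ give weight $\omega$ to each reference predictor and weight $\lambda'$ to each $(e,j,u_e)$. Then $\boldsymbol w^*(I)=\theta$ for every probe and every $B$. On the event (1), its expected loss in a calibration test is therefore at most $v(t)+C\pi$.

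In curvature test $e$, (3) shows that $\nu_{\boldsymbol w^*,Z}$ is within $|A|\eta^2$ of $(1-\eta)\mu_i+\eta\delta_q$, where $i=1\{u_e\in B\}$. By (F1), (F3) and $C\pi\le\eta^2$, the loss is at most $\varphi(i)+O(\eta)$.

Put $\bar\varphi=\{\varphi(0)+\varphi(1)\}/2$. By (1) and $\varepsilon$-optimality, with probability tending to one,
$$
R(\boldsymbol w)\le R(\boldsymbol w^*)+(C+D^2)\pi\le(1-\alpha)\bar v+\alpha\bar\varphi+O(\alpha\eta).\tag{4}
$$
We work on this event from now on. By (4), the average calibration loss of $\boldsymbol w$ is at most $\bar v+O(\alpha)$, and its average curvature loss is at most $\bar\varphi+O(\eta)$.

*Step 4: the output passes the probes.* For a given $B$, say that $\boldsymbol w$ *fails* a probe if, for some $G$ and $t=\theta+|G|\omega$, either
$$
t<\tau\ \text{ and }\ \boldsymbol w(I\cup G)\ge\tau+\eta,\qquad\text{or}\qquad t>\tau\ \text{ and }\ \boldsymbol w(I\cup G)\le\tau-\eta .
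$$
By (F2) and the choice of $\tau$, two probability measures on $\{p_0,p_1\}$ whose parameters lie strictly on opposite sides of $\tau$ have no common mean. There are finitely many values of $t$. Hence (F1) and compactness give $g_0>0$, independent of $\alpha$, $\pi$ and the graph, such that for all small $\pi$ a failure makes the expected loss in that test at least $v(t)+g_0$.

Choosing $\alpha$ small, we conclude that $\boldsymbol w$ passes all probes with probability at least $1-\eta$ over $B$. It always passes (a) and (b), since these do not involve $B$.

*Step 5: passing determines the weights.* We claim that
$$
\sum_{r=1}^L|w_r-\omega|=O(\eta),\qquad \boldsymbol w(I)=\theta+O(\eta)\ \text{ for every passed probe}.\tag{5}
$$
Let $\bar w\le1/L$ be the average reference weight, and let $s_j$ be the sum of the $j$ largest reference weights. For a passed probe, let $i$ be the largest integer with $\theta+i\omega<\tau$. For small $\eta$, the choice of $\lambda$ keeps $i/L$ and $(i+2)/L$ bounded away from $0$ and $1$. Taking for $G$ first the $i$ heaviest and then the $i+2$ lightest reference predictors gives
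$$
\boldsymbol w(I)+s_i<\tau+\eta,\qquad \boldsymbol w(I)+(i+2)\bar w>\tau-\eta .
$$
Since $s_i\ge i\bar w$, we obtain
$$
\boldsymbol w(I)+i\bar w=\theta+i\omega+O(\eta),\qquad s_i-i\bar w=O(\eta).
$$

For probe (a), the first relation gives $L|\bar w-\omega|=O(\eta)$. For the other probes it then gives the second part of (5). The sequence $s_j-j\bar w$ is concave in $j$ and vanishes at $j=0$ and $j=L$. Since it is $O(\eta)$ at $j=i$, it is $O(\eta)$ for all $j$. Finally, $\sum_r|w_r-\bar w|=2\max_j(s_j-j\bar w)$, which proves (5).

*Step 6: decoding.* Let $\rho_e$ be the probability measure on $E_e$ proportional to $w_{(e,1,u)}$. If all probes are passed, then (b), (c) and (5) give
$$
\sum_{u\in B\cap E_e}w_{(e,j,u)}=\lambda\rho_e(B)+O(\eta)\quad\text{for every }j.
$$
In curvature test $e$, we therefore have $\|\nu_{\boldsymbol w,Z}-\mu_{\rho_e(B)}\|=O(\eta)$.

Let $g_1$ be the minimum of $\varphi(t)-(1-t)\varphi(0)-t\varphi(1)$ over $[0.01,0.99]$. It is positive by Lemma 3 and lower semicontinuity. By (F1) and compactness, uniformly over $t\in[0,1]$ and $a\in\mathcal M_{O(\eta)}(\mu_t)$,
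$$
d^2(a,q)\ge(1-t)\varphi(0)+t\varphi(1)+g_11\{0.01\le t\le0.99\}-o(1)\qquad\text{as }\eta\to0 .
$$
Since $\mathbb E[\rho_e(B)]=1/2$, the average curvature loss is at least
$$
\bar\varphi+\frac{g_1}{K}\sum_e\mathbb P(0.01\le\rho_e(B)\le0.99)-o(1).
$$
By Step 3, each probability in this sum is below $0.06$ when $\eta$ is small. Hence
$$
\max_u\rho_e(u)\ge\sum_u\rho_e(u)^2=\mathbb E[(2\rho_e(B)-1)^2]\ge0.94\times0.98^2>0.9 .
$$

Let $\hat u_e$ attain this maximum. Suppose that $e$ and $e'$ share part $i$ and that $\hat u_e(i)\ne\hat u_{e'}(i)$. With probability $1/4$, the first vertex is in $B$ and the second is not. Probe (d) then has $\boldsymbol w(I)\ge1.8\lambda-O(\eta)$, so it is failed by (5). This contradicts Step 4 for small $\eta$. Thus the edges $\hat u_e$ form a clique.

*Step 7: running time.* The algorithm reads off the edges $\hat u_e$ and checks whether they form a clique. It never accepts a graph without a clique, and it accepts a graph with one with probability tending to one. Since $M_n=O(N^2)$ and $n=O(N^{2/\gamma})$, its running time is polynomial in $N$ with an exponent independent of $k$. This contradicts C1. □

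### 5.3. Arbitrary predictors

For a finite set $S\subset\mathbb Y$, let $\Pi_S$ be the open simplex of probability measures with support $S$, and let $\mathbb R_0^S$ be the space of signed measures on $S$ of total mass zero. Call a measure $\nu$ *regular* if, for each $y\in\operatorname{supp}\nu$, all means of $\nu$ have the same squared distance $\ell_y(\nu)$ from $y$. By (F2), almost every $\nu\in\Pi_S$ is regular, and $\ell=(\ell_y)_{y\in S}$ is the gradient of $V$ wherever that exists.

Write $\Delta_h^kf(x)=\sum_{i=0}^k(-1)^i\binom ki f(x+ih)$. The geometric part of Theorem 2 is the following result.

**Proposition 1.** *Let $\mathbb Y$ be compact and of finite Hausdorff dimension, and let $k\ge2$. Suppose that*
$$
\nu(q)\,|\Delta_h^k\ell_q(\nu)|\le2^{k+1}\max_{0\le i\le k}\langle\nu,\ell(\nu+ih)-\ell(\nu)\rangle\tag{6}
$$
*whenever $S$ is finite, $q\in S$, and $\nu,\nu+h,\dots,\nu+kh$ are regular points of $\Pi_S$. Then $\mathbb Y$ is flat.*

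We need the classical description of Hölder classes by finite differences, and include its short proof.

**Lemma 4.** *Let $\alpha\in\{1/2,3/2\}$, and let $f$ be bounded and measurable on an open subset of a Euclidean space. Suppose that, locally, $|\Delta_h^kf(x)|\le C_0|h|^\alpha$ for almost all $(x,h)$. Then $f$ agrees almost everywhere with a function that is locally $C^{0,1/2}$ if $\alpha=1/2$, and locally $C^{1,1/2}$ if $\alpha=3/2$. The local norms depend on $f$ only through $C_0$ and $\sup|f|$.*

**Proof.** Average $f(x)-\Delta^k_{th}f(x)$ over $h$ against a smooth, compactly supported probability density. The result is $f*\psi_t(x)$, where $\psi_t$ is the dilate of a smooth, compactly supported function with integral one. Thus $f*\psi_t-f=O(t^\alpha)$ almost everywhere. The smooth functions $f_t=f*\psi_t*\psi_t$ tend to $f$, and
$$
f_t-f_{t/2}=(f*\psi_t-f*\psi_{t/2})*(\psi_t+\psi_{t/2})
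$$
has $j$th derivatives of size $O(t^{\alpha-j})$. Summing over dyadic $t$, and splitting the sum at $t=|x-x'|$ to compare two points, proves the claim. □

**Proof of Proposition 1.** Optimality of the means of $\nu+ih$ gives $\langle\nu+ih,\ell(\nu+ih)-\ell(\nu)\rangle\le0$. Hence (6) implies
$$
\nu(q)\,|\Delta_h^k\ell_q(\nu)|\le k2^{k+1}\max_{0\le i\le k}\langle h,\ell(\nu)-\ell(\nu+ih)\rangle .\tag{7}
$$
By homogeneity, (7) also holds when $\nu$ does not have mass one.

*Step 1: $V$ is twice continuously differentiable.* The right side of (7) is $O(|h|)$. By Lemma 4, $\ell$ has a locally $C^{0,1/2}$ version on $\Pi_S$. Thus the Lipschitz, homogeneous function $V$ is $C^1$ on $(0,\infty)^S$, and every measure is regular. The right side of (7) is now locally $O(|h|^{3/2})$, so $\ell$ is locally $C^{1,1/2}$.

The same argument applies to $x\mapsto(\ell_y(x+\rho))_{y\in S}$ on $\Pi_S$, for any finitely supported $\rho\ge0$. The bounds do not depend on $\rho$, because for $q\in S$ and $h\in\mathbb R_0^S$, inequality (7) involves only the coordinates in $S$. Since $V(\cdot+\rho)\to V$ uniformly, the Arzelà–Ascoli theorem gives
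$$
V(\cdot+\rho)\to V\quad\text{in }C^2_{\rm loc}(\Pi_S)\quad\text{as }\|\rho\|\to0 .\tag{8}
$$
Below, $V'$ and $V''$ denote derivatives along the simplex.

*Step 2: $V''$ is polynomial along any segment on which $V'$ is constant.* For $\mu,\mu'$ on such a segment, all coordinates of $\ell(\mu)-\ell(\mu')$ are equal. They are zero, because
$$
\langle\mu,\ell(\mu)-\ell(\mu')\rangle\le0\le\langle\mu',\ell(\mu)-\ell(\mu')\rangle .
$$
Let $\nu$ and $\nu+kh$ lie on the segment, let $\sigma\in\mathbb R_0^S$, and apply (7) at $\nu+s\sigma$. Since $V''(h,\sigma)=0$ on the segment, the right side is $o(s)$. Dividing by $s$ and letting $s\downarrow0$ gives $\Delta_h^k\partial_\sigma\ell_q(\nu)=0$. A continuous function on an interval whose $k$th differences all vanish is a polynomial, and the claim follows.

*Step 3: the rank of $V''$ is bounded.* Suppose that $V''(\nu)$ is nondegenerate on the span of linearly independent $\sigma_1,\dots,\sigma_r$. By the inverse function theorem, the image of $\mu\mapsto(\langle\sigma_j,\ell(\mu)\rangle)_{j\le r}$ contains an open subset of $\mathbb R^r$. This set lies in the image of $\mathbb Y$ under the Lipschitz map $a\mapsto(\sum_y\sigma_j(y)d^2(a,y))_{j\le r}$. Thus $r$ is at most the Hausdorff dimension of $\mathbb Y$.

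From now on, let $r$ be the largest rank of $V''$ over all $S$ and all points of $\Pi_S$.

*Step 4: near a point of rank $r$, the kernel of $V''$ is constant.* We may assume $0<r<|S|-1$. We start from the classical fact that a gradient map of constant rank has affine level sets (Hartman and Nirenberg [8]), and derive the form of it that we need.

Choose affine coordinates $(x,z)$ centered at the point, with $x\in\mathbb R^r$ and $V_{xx}$ negative definite. With $p=V_x$, the pair $(p,z)$ is a $C^1$ coordinate system, which we restrict to a product of balls. Since the rank is $r$ throughout, $V_{zz}=V_{zx}V_{xx}^{-1}V_{xz}$. This says that $V_z$ is a function $\Lambda(p)$ of $p$ alone.

The partial Legendre transform $W(p,z)=V-p^\top x$ has $W_p=-x$ and $W_z=\Lambda(p)$. It is therefore $C^2$ and equals $W(p,0)+z^\top\Lambda(p)$. Hence $\Lambda$ is $C^2$, and
$$
x=-W_p(p,0)-\sum_jz_j\nabla\Lambda_j(p),\qquad -V_{xx}^{-1}=W_{pp}(p,0)+\sum_jz_j\nabla^2\Lambda_j(p).
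$$

By the first identity, varying $z_j$ with $p$ fixed traces a segment on which $V'$ is constant. By Step 2 and the second identity, the matrix
$$
\{W_{pp}(p,0)+z_j\nabla^2\Lambda_j(p)\}^{-1}
$$
is polynomial in $z_j$. Here $W_{pp}(p,0)$ is positive definite and $\nabla^2\Lambda_j(p)$ is symmetric. Simultaneous diagonalization turns the inverse into a diagonal matrix with entries $(1+z_j\lambda_i)^{-1}$. These are polynomials only if all $\lambda_i=0$. Thus $\nabla^2\Lambda_j=0$ for all $j$ and $p$. The kernel of $V''$ is spanned by the vectors $(-\nabla\Lambda_j,e_j)$, so it is constant.

*Step 5: near a point of rank $r$, $V''$ itself is constant.* By (8), there are an open ball $\mathcal B\subset\Pi_S$ around the point and $t_0>0$ with the following property. For $x\in\mathcal B$ and $\|\rho\|<t_0$, the measure $(x+\rho)/(1+\|\rho\|)$ is a point of rank $r$ in its own simplex.

Fix $x\in\mathcal B$ and $b\in\mathcal M(x)$. The set
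$$
\Omega=\{(x'+t\delta_b)/(1+t):x'\in\mathcal B,\ 0<t<t_0\}
$$
is open and connected in $\Pi_{S\cup\{b\}}$. By Step 4, the kernel of $V''$ is constant on $\Omega$. The points with $x'=x$ all have mean $b$, so this kernel contains $\delta_b-x$. Consequently $\langle\delta_b-x,\ell\rangle$ is constant on $\Omega$, and its value is $-V(x)$. In other words,
$$
d^2(a,b)=F_x(a)-V(x)\qquad\text{for all }a\in\mathcal M(x'+t\delta_b).
$$
Letting $t\downarrow0$ and using (F1) and (F3), we obtain
$$
\min_{a\in\mathcal M(x')}d^2(a,b)=\langle x,\ell(x')\rangle-V(x)=V(x')-V(x)+V'(x')(x-x').
$$

The right side does not depend on the choice of $b\in\mathcal M(x)$. It is thus the squared distance between the sets $\mathcal M(x)$ and $\mathcal M(x')$, and so it is symmetric in $x$ and $x'$. It is also a Bregman divergence, and symmetric Bregman divergences are quadratic (Boissonnat et al. [3]). Explicitly, symmetry reads
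$$
2\{V(x')-V(x)\}=\{V'(x)+V'(x')\}(x'-x).
$$
Differentiating in $x'$ gives $V'(x)=V'(x')+V''(x')(x-x')$. Hence $V''$ is constant on $\mathcal B$.

*Step 6: conclusion.* Let $\Pi_{S_0}$ contain a point of rank $r$. By (8), so does $\Pi_S$ for every finite $S\supset S_0$. The set on which $V''$ equals its value at such a point is closed, and it is open by Step 5. Thus $V$ is a polynomial of degree at most two on $\Pi_S$, and on its closure.

Since $V$ vanishes at the vertices, $V(\nu)=\frac12\sum_{y\ne y'}c(y,y')\nu(y)\nu(y')$ for some symmetric $c$. Moreover,
$$
t(1-t)\,d^2(y,y')\le V((1-t)\delta_y+t\delta_{y'})\le t\,d^2(y,y'),
$$
by the triangle inequality and by evaluation at $y$, respectively. Letting $t\downarrow0$ gives $c=d^2$. Lemma 1 completes the proof. □

**Proof of Theorem 2.** The "if" part of (i) is Theorem 3(iii). Suppose that $\mathbb Y$ is not flat, and fix $k\ge2$. By Proposition 1, (6) fails for some $S,q,\nu,h$. Set $A=S$. For a suitable $\theta\in\{-1/2,1/2\}$ and for $Q=\nu$, the failure implies
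$$
2^{-k}\sum_{i=0}^k\binom ki\Big\{\langle Q,\ell(\nu+ih)\rangle+\theta(-1)^iQ(q)\,\ell_q(\nu+ih)\Big\}<V(Q).\tag{9}
$$
By continuity, (9) remains true for some $Q\in\Pi_A$ with rational masses. Write its left side as $V(Q)-3g$, where $g>0$. Note that $V(Q)>0$, since the left side is nonnegative.

For $x\in\{0,1\}^N$, define $N|A|^2$ predictors, indexed by $j\le N$ and $y,y'\in A$, by
$$
Z_{(j,y,y')}=y\ \text{ if }x_j=0,\qquad Z_{(j,y,y')}=y'\ \text{ if }x_j=1 .
$$
Duplicate one of them if more predictors are required.

Under $H_0$, let $Y\sim Q$, and let $x$ be uniform and independent of $Y$. For $|T|=k$, define $H_T$ in the same way, except that given $Y=q$ the vector $x$ has density $1+\theta\chi_T(x)$ relative to the uniform law. Let $P_0$ and $P_T$ be the corresponding laws of Lemma 2.

Under $P_0$, every predictor has error at least $\pi V(Q)$. Since $H_T\ge H_0/2$, all these laws belong to $\mathcal P_M(A,\kappa)$ with $\kappa=\min\{1/(2|A|),\pi V(Q)/2\}$.

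Let $\boldsymbol w^*$ give weight $\nu(y)\,(\nu+kh)(y')/k$ to $(j,y,y')$ for $j\in T$, and weight zero to all other predictors. Then
$$
\nu_{\boldsymbol w^*,Z}=\nu+ih,\qquad i=\sum_{j\in T}x_j .
$$
Predicting by an exact mean of this measure has expected loss $V(Q)-3g$ under $H_T$. The $k+1$ measures involved are regular. By (F1), for small rational $\pi$ independent of $N$ and $T$, the event (1) therefore implies $R(\boldsymbol w^*)+C\pi\le V(Q)-2g$. Hence
$$
\mathrm{FPE}_n(\boldsymbol w^*)\le\pi\{V(Q)-2g\},
$$
and the same bound holds for the population regressions. Take $\varepsilon=\pi g/D^2$. Under $P_T$, a predictor within a factor $1+\varepsilon$ of the best average then has error at most $\pi\{V(Q)-g\}$.

(i) Suppose that prediction is tractable. Given access to the pairs $(x,\xi)$ of C2, keep those for which $\xi$ has the sign of $\theta$. Half of the pairs are kept on average. The retained $x$ are uniform in the first case of C2, and have density $1+\theta\chi_T$ in the second. We can thus sample from $P_0$ or $P_T$, respectively, without knowing which case holds.

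Take the smallest $n$ with $M_n\ge N|A|^2$, and run an $\varepsilon$-optimal prediction rule. Its error is at least $\pi V(Q)$ in the first case. In the second, it is at most $\pi\{V(Q)-g\}$ with probability tending to one. A further sample of constant size distinguishes these possibilities. The total time is polynomial in $N$ with an exponent independent of $k$, contradicting C2.

(ii) Put $N=\lfloor M/|A|^2\rfloor$ and $\tau=M^{-k/4}$. For any query $\phi$ and uniform $x$,
$$
\mathbb E_{P_T}[\phi]-\mathbb E_{P_0}[\phi]=\pi Q(q)\theta\,\mathbb E[\phi(Z(x),q)\chi_T(x)].
$$
We use the counting argument of Blum et al. [2]. By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $T$.

Fix the random bits of the algorithm and answer each query by its expectation under $P_0$. Regard the loss of the returned predictor, divided by $D^2$, as one more query. Apart from at most
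$$
(M^{k/3}+1)M^{k/2}=o\Big(\binom Nk\Big)
$$
sets $T$, all answers are valid for $P_T$, and the error under $P_T$ is at least $\pi V(Q)-D^2\tau$. For large $M$, this exceeds $\pi\{V(Q)-g\}$. Averaging over the random bits shows that the success probability is $o(1)$ for some $T$. □

### 5.4. Upper bounds

**Proof of Theorem 3.** All convergence statements below are uniform over $\mathcal P_{M_n}(A,\kappa)$. Since prediction errors are at least $\kappa$, it suffices to make the additive excess error arbitrarily small.

(i) Let $b(\nu)$ be the unique mean of $\nu$. The probability measures on $\mathbb Y$ form a compact space under the 1-Wasserstein distance. Uniqueness implies that $b$ is continuous on this space, and hence uniformly continuous.

By Hoeffding's inequality and $\ln M_n=o(n)$, the empirical conditional laws of $Y$ given $Z_m=a$ converge in probability, uniformly in $m$ and $a$. This remains true uniformly over the deletion of one observation. Applying uniform continuity twice shows that $\hat m_\oplus$ and all $\hat m_{\oplus,-i}$ converge to the population average $m_\oplus$, uniformly in $(\boldsymbol w,z)$. Put $f_{\boldsymbol w}(z,y)=d^2(y,m_\oplus(\boldsymbol w,z))$, and let $P_n$ be the empirical law. Then
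$$
\sup_{\boldsymbol w}|\mathrm{CV}_n(\boldsymbol w)-P_nf_{\boldsymbol w}|+\sup_{\boldsymbol w}|\mathrm{FPE}_n(\boldsymbol w)-Pf_{\boldsymbol w}|\xrightarrow{p}0.\tag{10}
$$

We now use Maurey's sampling argument. By partitioning $\mathbb Y$ into finitely many small sets, one sees that the empirical measure $\nu_s$ of $s$ draws from $\nu$ converges in expected Wasserstein distance, uniformly in $\nu$. Given $\delta>0$, we can therefore fix $s$ such that $\mathbb E[d(b(\nu_s),b(\nu))]\le\delta$ for all $\nu$.

Let $\boldsymbol w_s$ be the empirical distribution of $s$ indices drawn from $\boldsymbol w$. It lies in a fixed set $\mathbb W_s$ with at most $M^s$ elements, and $|f_{\boldsymbol w}-\mathbb E[f_{\boldsymbol w_s}]|\le2D\delta$ pointwise. Hoeffding's inequality on $\mathbb W_s$ gives
$$
\sup_{\boldsymbol w}|P_nf_{\boldsymbol w}-Pf_{\boldsymbol w}|\le4D\delta+o_p(1),\qquad \min_{\boldsymbol w\in\mathbb W_s}Pf_{\boldsymbol w}\le\inf_{\boldsymbol w\in\mathbb W}Pf_{\boldsymbol w}+2D\delta.\tag{11}
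$$
As $\delta$ is arbitrary, (10) and (11) yield $\sup_{\boldsymbol w}|\mathrm{CV}_n(\boldsymbol w)-\mathrm{FPE}_n(\boldsymbol w)|\xrightarrow{p}0$. This proves (i).

(ii) For $\boldsymbol w\in\mathbb W_s$, the model average is a uniformly continuous function of $s$ conditional frequency vectors on $A$. A finite table therefore gives a point within $\delta$ of it, together with rational approximations to the squared distances from that point to $A$. Use the table to minimize $\mathrm{CV}_n$ approximately over $\mathbb W_s$, and also to predict. By (10) and (11), the excess error is $O(\delta)+o_p(1)$. Since $M_n^s=n^{o(1)}$, the running time is $O((nM_n)^2)$ for every fixed $\delta$.

(iii) Identify $\mathbb Y$ with a convex subset of a Hilbert space. All means are then linear averages in the finite-dimensional convex hull of $A$, and
$$
\mathrm{CV}_n(\boldsymbol w)=\frac1n\sum_{i=1}^n\Big|Y_i-\sum_{m=1}^Mw_m\hat L_{m,-i}(Z_{i,m})\Big|^2 .
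$$
Round the responses and fits to a fixed precision. The Frank–Wolfe algorithm minimizes this convex quadratic over $\mathbb W$ to accuracy $\delta$ in $O(D^2/\delta)$ steps (Jaggi [10, Theorem 1]), each using $O(nM)$ arithmetic operations. By the uniform convergence proved in (i), the output is $\varepsilon$-optimal when $\delta$ and the rounding error are small. Rounding the resulting average to a fine net of the convex hull of $A$ gives a prediction rule. □
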